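\documentclass{ifacconf}

\usepackage{natbib}
\usepackage{amssymb, amsmath}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\R}{\mathbf{R}}
\newcommand{\C}{\mathbf{C}}
\newcommand{\PP}{\mathcal{P}}

\begin{document}
\begin{frontmatter}

\title{Approximate Controllability of Bilinear Schr\"{o}dinger Equations with a Bounded Number of Switches}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We show that bilinear Schr\"{o}dinger equations can be approximately controlled with a number of switches independent of the source, the target and the precision. Assume that the free Hamiltonian has compact resolvent and rationally independent eigenvalues. On a convex domain of any dimension, if the control potential has relative bound zero and is injective outside a null set, then two rectangular pulses steer any state arbitrarily close to any other. One pulse is not enough, and four pulses approximate every unitary operator in the strong topology. Amplitudes and durations are unrestricted. For generic smooth control potentials on bounded convex domains and closed manifolds, we obtain a bound that depends only on the dimension. We also study controls with two fixed values.
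\end{abstract}

\end{frontmatter}

\section{Introduction}

\subsection{Physical context}

A quantum particle confined to a region $\Omega$ and driven by a classical field of intensity $u(t)$ obeys the equation
\begin{equation}\label{EQ_main}
\ii\frac{\partial\psi}{\partial t}=\big(-\Delta+V(x)+u(t)W(x)\big)\psi .
\end{equation}
Here $V$ describes the trap and $W$ the coupling to the field. The simplest fields are piecewise constant, and the simplest measure of their complexity is the number of switches.

When $W$ is bounded, exact controllability in $L^2(\Omega)$ is impossible (\cite{bms}), although it may hold in smaller spaces (\cite{beauchard}). Approximate controllability holds under generic spectral conditions. It has been proved by geometric methods (\cite{cmsb,bccs}) and by Lyapunov methods (\cite{nersesyan}). \cite{projections} control finite dimensional projections with two-valued fields. With several large controls, \cite{duca} and \cite{pozzoli} obtain results in small time. These constructions rely on averaging, feedback or product formulas. They do not give approximate controllability with a number of switches independent of the precision.

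Lower bounds on the number of switches were derived by \cite{source} from an energy estimate in terms of the total variation of $u$. For a planar rotor with controls in $\{0,1\}$, they show that reaching the $k$th level requires at least a multiple of $k^2$ switches. For the total variation, this order is optimal (\cite{tv}). We address the converse question: how many switches are enough?

\subsection{Abstract framework and notations}

Let $H=L^2(\Omega,\C)$. Its unitary group $\mathbf U(H)$ carries the strong topology, for which it is a topological group.

\begin{hypo}\label{HYP_1}
The triple $(\Omega,V,W)$ is such that
\begin{enumerate}
\item $\Omega$ is a convex open subset of $\R^d$, or a closed connected Riemannian manifold of dimension $d$;
\item $V$ and $W$ are real, Borel and locally bounded, and $V$ is bounded from below;
\item the Friedrichs extension $L_0$ of $-\Delta+V$ on $C_c^\infty(\Omega)$ has compact resolvent;
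\item for every $a>0$ there is $b$ such that $\|W\psi\|\leq a\|L_0\psi\|+b\|\psi\|$ on $D(L_0)$.
\end{enumerate}
\end{hypo}

Then $L_u=L_0+uW$ is self-adjoint on $D(L_0)$, with compact resolvent, for every real $u$. The propagator $\Upsilon^u$ of a piecewise constant control $u:[0,T]\to\R$ is the corresponding product of factors $e^{-\ii tL_u}$.

A control has \emph{at most $n$ pulses} if it vanishes outside $n$ disjoint intervals and is constant on each of them. It then has at most $2n$ switches. We denote by $\PP_n$ the closure in $\mathbf U(H)$ of the propagators of such controls. Clearly $\PP_n\PP_m\subset\PP_{n+m}$.

\begin{defn}
The system is \emph{state controllable with $n$ pulses} if, for all unit vectors $\psi_0,\psi_1$ and all $\varepsilon>0$, some control with at most $n$ pulses satisfies $\|\Upsilon^u\psi_0-\psi_1\|<\varepsilon$. It is \emph{operator controllable with $n$ pulses} if $\PP_n=\mathbf U(H)$.
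\end{defn}

The second property means that $n$ pulses steer any finite orthonormal family arbitrarily close to any other family of the same size.

A self-adjoint operator is \emph{non-resonant} if it has a Hilbert basis of eigenvectors and its eigenvalues, repeated with multiplicity, are linearly independent over $\mathbf Q$. We set $W_0=W$ and, if $W$ is smooth,
$$
W_{j+1}=|\nabla W_j|^2 .
$$

\begin{hypo}\label{HYP_2}
The triple $(\Omega,V,W)$ and the integer $r\geq0$ are such that
\begin{enumerate}
\item Hypothesis \ref{HYP_1} holds;
\item $L_0$ is non-resonant, or $r=0$ and $L_u$ is non-resonant for some real $u$;\label{ASS_nr}
\item if $r\geq1$, then $W$ is smooth and $W_1,\dots,W_r$ are positive almost everywhere;\label{ASS_pos}
\item $(W_0,\dots,W_r):\Omega\to\R^{r+1}$ is injective outside a null set.\label{ASS_inj}
\end{enumerate}
\end{hypo}

A \emph{mask} is the operator of multiplication by a Borel function of modulus one. We use three standard facts.
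\begin{itemize}
\item[(F1)] If $L$ is non-resonant and $\theta$ is a real function, then $e^{\ii\theta(L)}$ is a strong limit of operators $e^{-\ii tL}$ with $t\geq0$. This is Kronecker's theorem.
\item[(F2)] Let $L_n$ and $L$ be self-adjoint, with $L_nf\to Lf$ for all $f$ in a core of $L$. Then $g(L_n)\to g(L)$ strongly for every bounded continuous $g$. See \cite[Corollary VIII.1.6]{kato} and \cite[Theorem VIII.20]{rs}.
\item[(F3)] Let $F:\Omega\to\R^k$ be Borel. If $e^{\ii\theta(F)}\in\PP_n$ for all real continuous $\theta$ with compact support, then the same holds for all real Borel $\theta$, by Lusin's theorem. If $F$ is injective outside a null set, then every mask has this form, by the Lusin--Souslin theorem.
\end{itemize}

\subsection{Contribution of this paper}

Our main result is Theorem \ref{THE_main}. Under Hypothesis \ref{HYP_2}, on a convex domain, system (\ref{EQ_main}) is state controllable with $2^{r+1}$ pulses and operator controllable with $2^{r+2}$ pulses. On a closed manifold the bounds are $4\cdot2^r$ and $6\cdot2^r$.

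One can take $r=0$ for a strictly monotone $W$ in dimension one. On a bounded convex domain or a closed manifold, one can take $r=0$ for a generic continuous $W$ and $r=d$ for a generic smooth $W$. For $r=0$ on a convex domain, the optimal number of pulses for state controllability is exactly two. This applies to a particle in a one-dimensional box driven by a uniform field.

To our knowledge, no such uniform bound was known for (\ref{EQ_main}). The operator statement has no finite dimensional counterpart. On $\C^N$, the propagators with $n$ pulses lie in a semialgebraic set of dimension at most $(2n+1)(N+1)$, so their density requires $n$ to grow at least linearly with $N$.

Some spectral assumption is necessary, because the harmonic oscillator with $W=x$ is not controllable (\cite{rouchon}). Large amplitudes are also necessary, by the energy estimates of \cite{source}. We give no estimate of the durations, which come from (F1).

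For controls with two fixed values and two pure point Hamiltonians, there is no uniform bound. However, if one Hamiltonian is non-resonant and the system is approximately controllable, then a gate on finitely many levels needs a number of switches independent of the precision (Proposition \ref{PRO_two}). Finally, a uniform bound does hold for the even states of a generically perturbed harmonic trap that is switched completely on and off (Proposition \ref{PRO_trap}).

Several ingredients come from earlier work. The passage from a phase $\varphi$ to the phase $|\nabla\varphi|^2$ is due to \cite{duca}. Combining phases with the transport of densities is the strategy of \cite{pozzoli}. Transport by phase plates is classical in optics (\cite{bryngdahl}), as is the synthesis of unitary operators by long sequences of plates (\cite{morizur}).

Two further steps keep the number of pulses bounded. First, non-resonance gives \emph{every} function of $|\nabla\varphi|^2$ at a fixed cost. This lets us code several variables in one, in the spirit of \cite{kolmogorov}. Second, one mask turns finitely many states into an almost Gaussian field, as in laser speckle (\cite{goodman}). On a Gaussian space, a unitary matrix acts by a measure preserving map (\cite{segal}), and two masks suffice to approximate such a map.

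\subsection{Content of the paper}

Section \ref{SEC_masks} constructs every mask with $2^r$ pulses. Section \ref{SEC_control} builds states and unitary operators from a few masks and proves the main theorem. Section \ref{SEC_two} deals with two-valued controls. Generic potentials and physical examples are treated in Section \ref{SEC_examples}.

\section{Construction of the masks}\label{SEC_masks}

If $O\subset\Omega$ is open and of full measure, then $C_c^\infty(O)$ is a core for the multiplication by any real function that is locally bounded on $O$. We apply (F2) with these cores.

\subsection{Functions of the control potential}

\begin{lem}\label{LEM_W}
Assume Hypothesis \ref{HYP_1} and that $L_u$ is non-resonant for some real $u$. Then $e^{\ii\theta(W)}\in\PP_1$ for every real Borel function $\theta$.
\end{lem}

\begin{pf}
The operators $L_u$ form a self-adjoint analytic family of type (A) with compact resolvent. Their eigenvalues, with multiplicity, are therefore given by real analytic functions $\lambda_k(u)$ on $\R$, see \cite[Theorem VII.3.9]{kato}. By assumption, no nontrivial finite rational combination of these functions vanishes identically. Hence $L_u$ is non-resonant for all $u$ outside a countable set.

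For such $u\neq0$ and continuous $\theta$, (F1) gives $e^{\ii\theta(L_u/u)}\in\PP_1$. As $|u|\to\infty$, the operator $L_u/u=W+L_0/u$ tends to $W$ on $C_c^\infty(\Omega)$. We conclude by (F2) and (F3).
\end{pf}

\subsection{Functions of a gradient}

\begin{lem}\label{LEM_grad}
Assume Hypothesis \ref{HYP_1} and that $L_0$ is non-resonant. Let $\varphi$ be real and smooth on an open set $O$ of full measure. If $e^{\ii\kappa\varphi}\in\PP_n$ for every real $\kappa$, then $e^{\ii\theta(|\nabla\varphi|^2)}\in\PP_{2n}$ for every real continuous $\theta$.
\end{lem}

\begin{pf}
Let $G_\kappa=\kappa^{-2}e^{-\ii\kappa\varphi}L_0e^{\ii\kappa\varphi}$. For $f\in C_c^\infty(O)$,
$$
G_\kappa f=|\nabla\varphi|^2f-\frac{\ii}{\kappa}\big(2\nabla\varphi\cdot\nabla f+f\Delta\varphi\big)+\frac{L_0f}{\kappa^2},
$$
which tends to $|\nabla\varphi|^2f$ as $\kappa\to\infty$. Moreover,
$$
e^{\ii\theta(G_\kappa)}=e^{-\ii\kappa\varphi}\,e^{\ii\theta(L_0/\kappa^2)}\,e^{\ii\kappa\varphi}\in\PP_{2n},
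$$
since the middle factor belongs to $\PP_0$ by (F1). Now apply (F2).
\end{pf}

\begin{prop}\label{PRO_masks}
Under Hypothesis \ref{HYP_2}, every mask belongs to $\PP_{2^r}$.
\end{prop}

\begin{pf}
Let $F_j=(W_0,\dots,W_j)$. By (F3), it is enough to prove that $e^{\ii\theta(F_j)}\in\PP_{2^j}$ for all real Borel $\theta$ and all $j\leq r$. The case $j=0$ is Lemma \ref{LEM_W}. Assume the statement for some $j<r$.

Cut $\R^{j+1}$ into open boxes, possibly unbounded, by finitely many hyperplanes orthogonal to the axes. Choose hyperplanes whose preimages under $F_j$ are null; this excludes only countably many. The preimages $O_1,\dots,O_K$ of the boxes are disjoint open sets whose union has full measure.

Let $\theta_1,\dots,\theta_K$ be real continuous functions and let $M>1$. Define $\varphi=M^kW_j$ on $O_k$. This is a function of $F_j$, so $e^{\ii\kappa\varphi}\in\PP_{2^j}$ for every $\kappa$. On $O_k$ we have
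$$
|\nabla\varphi|^2=M^{2k}W_{j+1}.
$$
The intervals $[M^{2k-1/2},M^{2k+1/2}]$ are disjoint. Hence there is a continuous function $\Theta_M$ such that, for all $k$,
$$
\Theta_M(M^{2k}w)=\theta_k(w)\quad\text{if }M^{-1/2}\leq w\leq M^{1/2}.
$$
By Lemma \ref{LEM_grad}, $e^{\ii\Theta_M(|\nabla\varphi|^2)}\in\PP_{2^{j+1}}$. Let $M\to\infty$. Since $W_{j+1}>0$ almost everywhere, the mask equal to $e^{\ii\theta_k(W_{j+1})}$ on each $O_k$ belongs to $\PP_{2^{j+1}}$.

Refining the boxes, we obtain $e^{\ii\theta(F_{j+1})}\in\PP_{2^{j+1}}$ for every continuous $\theta$ with compact support. Then (F3) completes the induction.
\end{pf}

\section{Controllability with few pulses}\label{SEC_control}

Given a self-adjoint operator $L$, a \emph{word of order $n$} is a product
$$
m_ne^{-\ii t_{n-1}L}m_{n-1}\cdots m_2e^{-\ii t_1L}m_1,
$$
where the $m_j$ are masks and $t_j>0$. The product of two words of orders $n$ and $n'$ is a word of order $n+n'-1$.

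In Sections \ref{SEC_transport} and \ref{SEC_four}, $\Omega$ is a convex open subset of $\R^d$. We assume only that $L$ is a self-adjoint extension of $-\Delta+V+P$ on $C_c^\infty(\Omega)$, where $V$ is a locally bounded function and $P$ is a bounded operator. All cubes are open and parallel to the axes, and their closures lie in $\Omega$. We write $\chi_Q=|Q|^{-1/2}\mathbf 1_Q$.

\subsection{Transport between two masks}\label{SEC_transport}

We start with the usual WKB estimate. Let $a_s$, $0\leq s\leq1$, be a smooth family of functions supported in a fixed compact subset of $\Omega$. Let $\varphi_s$ be real and smooth near this set, and assume
\begin{equation}\label{EQ_WKB}
\begin{aligned}
&\partial_s\varphi_s+|\nabla\varphi_s|^2=0,\\
&\partial_sa_s+2\nabla\varphi_s\cdot\nabla a_s+a_s\Delta\varphi_s=0.
\end{aligned}
\end{equation}
Then $(\ii\partial_s+h\Delta)(a_se^{\ii\varphi_s/h})=h(\Delta a_s)e^{\ii\varphi_s/h}$. By Duhamel's formula,
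\begin{multline}\label{EQ_Duhamel}
\big\|e^{-\ii hL}(a_0e^{\ii\varphi_0/h})-a_1e^{\ii\varphi_1/h}\big\|\\
\leq h\sup_s\big(\|\Delta a_s\|+\|Va_s\|+\|P\|\|a_s\|\big).
\end{multline}

\begin{lem}\label{LEM_transport}
Let $x\mapsto\rho x+v$, with $\rho>0$, map a cube $Q$ onto a cube $Q'$. Set $\rho_s=1+s(\rho-1)$ and
$$
\varphi_s(x)=\frac{(\rho-1)|x|^2+2v\cdot x-s|v|^2}{4\rho_s}.
$$
For every $f\in L^2(Q)$ we have, in $H$ as $h\to0^+$,
$$
e^{-\ii hL}(e^{\ii\varphi_0/h}f)=e^{\ii\varphi_1/h}\rho^{-d/2}f\Big(\frac{\cdot-v}{\rho}\Big)+o(1).
$$
\end{lem}

\begin{pf}
By density we may take $f\in C_c^\infty(Q)$. The functions $\varphi_s$ and $a_s(x)=\rho_s^{-d/2}f((x-sv)/\rho_s)$ solve (\ref{EQ_WKB}). By convexity, the supports of the $a_s$ stay in a compact subset of $\Omega$. Apply (\ref{EQ_Duhamel}).
\end{pf}

Let $(Q_k)$ and $(Q_k')$ be two finite families of the same size, each consisting of disjoint cubes. Let $\Pi$ be the isometry from $L^2(\bigcup Q_k)$ to $L^2(\bigcup Q_k')$ that translates and dilates each $Q_k$ onto $Q'_k$. Take $m_1=e^{\ii\varphi_0/h}$ on $Q_k$ and $m_2=e^{-\ii\varphi_1/h}$ on $Q'_k$, with the phases associated with the $k$th pair, and extend them by $1$. Lemma \ref{LEM_transport} gives
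\begin{equation}\label{EQ_Pi}
m_2e^{-\ii hL}m_1f\longrightarrow\Pi f,\qquad f\in L^2\big(\textstyle\bigcup Q_k\big).
\end{equation}

\begin{prop}\label{PRO_states}
For all unit vectors $\psi_0,\psi_1$ and all $\varepsilon>0$, some word $w$ of order $2$ satisfies $\|w\psi_0-\psi_1\|<\varepsilon$.
\end{prop}

\begin{pf}
We may assume that $\psi_0$ is a finite sum $\sum_ic_i\mathbf 1_{R_i}$, with disjoint cubes $R_i$ and $c_i\neq0$, and similarly for $\psi_1$. Since masks can be absorbed into $w$, we may also assume that the coefficients are positive.

For large $n$, pack each $R_i$ with a grid of cubes of volume $1/(nc_i^2)$. Each of them carries mass $1/n$, and the uncovered mass tends to zero as $n\to\infty$. Do the same for $\psi_1$, and discard $o(n)$ cubes so that the two families have the same size. For a large fixed $n$, the states $\psi_0$ and $\psi_1$ are within $\varepsilon/3$ of $n^{-1/2}\sum_k\chi_{Q_k}$ and $n^{-1/2}\sum_k\chi_{Q'_k}$, respectively. The result follows from (\ref{EQ_Pi}).
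\end{pf}

\subsection{Unitary operators from four masks}\label{SEC_four}

We denote by $\mathsf d$ the quadratic Wasserstein distance between probability measures on $\C^n$. Convergence for $\mathsf d$ is equivalent to weak convergence together with convergence of the second moments. Between two uniform empirical measures with the same number of points, some optimal coupling is a permutation, by Birkhoff's theorem. See \cite[Introduction and Theorem 7.12]{villani}.

\begin{prop}\label{PRO_unitary}
The words of order $4$ are dense in $\mathbf U(H)$.
\end{prop}

\begin{pf}
Any two finite orthonormal families can be approximated by orthonormal families in a space $E=\mathrm{span}(e_1,\dots,e_n)$, where $e_k=\chi_{Q_k}$ and the $Q_k$ are disjoint cubes of equal size. It is therefore enough to approximate the map
$$
e_k\mapsto\sum_jU_{jk}e_j
$$
on $E$, for a given unitary matrix $U$. Fix $\varepsilon>0$.

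\emph{Step 1: an almost invariant law.} Let $z_{kl}$, for $k\leq n$ and $l\leq q$, be independent and uniform on the unit circle. Let $\mu_q$ be the law of the vector $(q^{-1/2}\sum_lz_{kl})_{k\leq n}$. Its second moment is $n$. By the central limit theorem, $\mu_q$ converges for $\mathsf d$ to the standard Gaussian measure of $\C^n$. This measure is invariant under the real linear isometry
$$
(\Lambda\gamma)_k=\sum_jU_{jk}\overline{\gamma_j}.
$$
Fix $q$, the $d$th power of an integer, such that
\begin{equation}\label{EQ_inv}
\mathsf d(\mu_q,\Lambda_*\mu_q)<\varepsilon .
\end{equation}

\emph{Step 2: superposing the cubes.} Divide each $Q_k$ into $q$ equal cubes $Q_{kl}$, so that $e_k=q^{-1/2}\sum_l\chi_{Q_{kl}}$. Fix a cube $I$ of the same size as the $Q_{kl}$. Choose vectors $v_{kl}\in\R^d$, linearly independent over $\mathbf Q$, such that the closure of $Q_{kl}+v_{kl}$ lies in $\Omega$ and
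\begin{equation}\label{EQ_overlap}
\|\chi_{Q_{kl}+v_{kl}}-\chi_I\|\leq\varepsilon/\sqrt q .
\end{equation}
This is possible because independent families are dense. For $h>0$, let $m$ be a mask such that
$$
m(x)=e^{\ii(2v_{kl}\cdot x+|v_{kl}|^2)/(4h)}\quad\text{on }Q_{kl}.
$$
Define $\Gamma=(\Gamma_1,\dots,\Gamma_n)$ by
$$
\Gamma_k(x)=q^{-1/2}\sum_le^{\ii v_{kl}\cdot x/(2h)}.
$$
Apply Lemma \ref{LEM_transport} with $\rho=1$, first with $v=v_{kl}$ and then with $v=-v_{kl}$. As $h\to0^+$,
\begin{align*}
e^{-\ii hL}m\chi_{Q_{kl}}-e^{\ii v_{kl}\cdot x/(2h)}\chi_{Q_{kl}+v_{kl}}&\to0,\\
me^{-\ii hL}\big(e^{-\ii v_{kl}\cdot x/(2h)}\chi_{Q_{kl}+v_{kl}}\big)-\chi_{Q_{kl}}&\to0.
\end{align*}
Summing over $l$ and using (\ref{EQ_overlap}), we get for small $h$ and all $k$
\begin{align}
\|e^{-\ii hL}me_k-\chi_I\Gamma_k\|&<2\varepsilon,\label{EQ_in}\\
\|me^{-\ii hL}(\chi_I\overline{\Gamma_k})-e_k\|&<2\varepsilon.\label{EQ_out}
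\end{align}

\emph{Step 3: rearranging the field.} Let $x$ be uniformly distributed in $I$. A nontrivial integer combination $v$ of the $v_{kl}$ is not zero, so the mean of $e^{\ii v\cdot x/(2h)}$ tends to zero with $h$. By Weyl's criterion, the law of $\Gamma(x)$ tends weakly to $\mu_q$. Since $|\Gamma|\leq\sqrt{nq}$, it also converges for $\mathsf d$. By (\ref{EQ_inv}), we can fix $h$ such that (\ref{EQ_in}) and (\ref{EQ_out}) hold and the laws of $\Gamma(x)$ and $\Lambda\Gamma(x)$ are at distance $\delta<\varepsilon$.

Divide $I$ into equal cubes on which $\Gamma$ oscillates by less than $(\varepsilon-\delta)/4$. Apply Birkhoff's theorem to the values of $\Gamma$ and $\Lambda\Gamma$ at their centers. It yields a map $\sigma$ that permutes these cubes by translations and satisfies
$$
\frac1{|I|}\int_I|\Gamma\circ\sigma^{-1}-\Lambda\Gamma|^2<\varepsilon^2 .
$$
By (\ref{EQ_Pi}), some word $w$ of order $2$ then satisfies, for all $k$,
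\begin{equation}\label{EQ_mid}
\Big\|w(\chi_I\Gamma_k)-\sum_jU_{jk}\chi_I\overline{\Gamma_j}\Big\|<2\varepsilon .
\end{equation}

The product $w'=me^{-\ii hL}we^{-\ii hL}m$ is a word of order $4$. Combining (\ref{EQ_in}), (\ref{EQ_mid}) and (\ref{EQ_out}) gives
$$
\Big\|w'e_k-\sum_jU_{jk}e_j\Big\|\leq(4+2\sqrt n)\varepsilon .
$$
Since $n$ was fixed before $\varepsilon$, the proof is complete.
\end{pf}

\subsection{The case of closed manifolds}

On a manifold, we first contract the states into a small ball, where the geometry is almost flat.

\begin{prop}\label{PRO_manifold}
Let $\Omega$ be a closed connected Riemannian manifold and let $L=-\Delta+V$ with $V$ bounded. Then Propositions \ref{PRO_states} and \ref{PRO_unitary} hold with words of orders $4$ and $6$, respectively.
\end{prop}

\begin{pf}
The exponential map at a point is a diffeomorphism from a star-shaped open set $D\subset\R^d$ onto the complement of the cut locus, which has full measure. Let $\jmath$ be the volume density in these coordinates. For $0<\tau\leq1$, define a contraction $J_\tau:L^2(\R^d)\to H$ by
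$$
(J_\tau f)(\exp y)=\tau^{-d/2}\jmath(y)^{-1/2}f(y/\tau),\qquad y\in D.
$$
It is isometric on $L^2(D)$, and $J_1$ maps $L^2(D)$ onto $H$.

Let $\tau,\tau'\in(0,1]$ and $f\in C_c^\infty(D)$. Put $\rho=\tau'/\tau$ and $\rho_s=1+s(\rho-1)$. By Gauss's lemma,
$$
\varphi_s(\exp y)=\frac{(\rho-1)|y|^2}{4\rho_s}
$$
solves the first equation of (\ref{EQ_WKB}), and the flow of $2\nabla\varphi_s$ is $y\mapsto\rho_sy$. The second equation expresses unitary transport by this flow, so it is solved by $a_s=J_{\tau\rho_s}f$. Estimate (\ref{EQ_Duhamel}) holds with the same proof. Hence the map $J_\tau f\mapsto J_{\tau'}f$, for $f\in L^2(D)$, is a pointwise limit of words of order $2$.

Next, $\tau^2LJ_\tau g+J_\tau\Delta g\to0$ as $\tau\to0$, uniformly for $g$ bounded in $C^2(\R^d)$ and supported in a fixed ball. Apply Duhamel's formula to $J_\tau(\zeta(\cdot/R)e^{\ii s\Delta}f)$, where $f$ is a Schwartz function and $\zeta\in C_c^\infty(\R^d)$ equals $1$ near $0$. Letting $\tau\to0$ and then $R\to\infty$, we obtain
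$$
e^{-\ii\tau^2tL}J_\tau f-J_\tau e^{\ii t\Delta}f\longrightarrow0 .
$$
By density this holds for all $f\in L^2(\R^d)$. Also, $J_\tau$ intertwines every mask of $\R^d$ with a mask of $\Omega$. Thus, for each word $w$ for $-\Delta$ on $\R^d$, there are words $w_\tau$ for $L$, of the same order, such that $w_\tau J_\tau-J_\tau w\to0$ strongly.

Write the given sources and targets as $J_1f_i$ and $J_1f'_i$, with $f_i,f'_i\in L^2(D)$. Proposition \ref{PRO_states} or \ref{PRO_unitary} on $\R^d$ gives a word $w$ with $wf_i$ close to $f_i'$. Fix $\tau$ so small that $w_\tau J_\tau f_i$ is close to $J_\tau f'_i$. Compose $w_\tau$ with two words of order $2$ that approximate $J_1f_i\mapsto J_\tau f_i$ and $J_\tau f'_i\mapsto J_1f'_i$. This raises the order by two.
\end{pf}

\subsection{Main result}

\begin{thm}\label{THE_main}
Assume Hypothesis \ref{HYP_2}.
\begin{enumerate}
\item If $\Omega$ is a convex open set, then (\ref{EQ_main}) is state controllable with $2\cdot2^r$ pulses and operator controllable with $4\cdot2^r$ pulses.
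\item If $\Omega$ is a closed manifold, the same holds with $4\cdot2^r$ and $6\cdot2^r$ pulses.
\item If $r=0$, then (\ref{EQ_main}) is not state controllable with one pulse.
\end{enumerate}
\end{thm}

\begin{pf}
By Proposition \ref{PRO_masks}, a word of order $n$ for $L_0$ belongs to $\PP_{n2^r}$. The first two statements follow from Propositions \ref{PRO_states}, \ref{PRO_unitary} and \ref{PRO_manifold}.

For the third, let $\phi_1,\phi_2$ be real normalized eigenfunctions of $L_0$ with distinct eigenvalues. The energy $\int(|\nabla\phi|^2+V\phi^2)$ of a real function depends only on $|\phi|$. Hence
$$
\delta=\big\||\phi_1|-|\phi_2|\big\|>0.
$$
Choose a unit vector $\psi\notin D(L_0)$ with $\|\psi-\phi_2\|<\delta$. Suppose that one pulse steers $\phi_1$ arbitrarily close to $\psi$. Free evolution before the pulse only changes the phase of $\phi_1$. The unitary operators that are diagonal in an eigenbasis of $L_0$ containing $\phi_2$ form a compact group. After extraction, we thus have
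$$
e^{-\ii t_nL_{u_n}}\phi_1\longrightarrow\xi=Z\psi
$$
for some $Z$ in this group. In particular, $\xi\notin D(L_0)$ and $\big\||\xi|-|\phi_2|\big\|<\delta$.

If $(u_n)$ has a bounded subsequence, then along it the graph norms of the $L_{u_n}$ are uniformly equivalent to that of $L_0$. The vectors $e^{-\ii t_nL_{u_n}}\phi_1$ are then bounded in $D(L_0)$, so $\xi\in D(L_0)$. This is a contradiction.

Hence $|u_n|\to\infty$. For bounded continuous $g$, the operator $g(L_{u_n}/u_n)$ commutes with $e^{-\ii t_nL_{u_n}}$ and tends strongly to $g(W)$, by (F2). Therefore
$$
\int g(W)|\xi|^2=\int g(W)|\phi_1|^2 .
$$
Since $W$ is injective outside a null set, $|\xi|=|\phi_1|$ almost everywhere. This contradicts $\big\||\xi|-|\phi_2|\big\|<\delta$.
\end{pf}

\section{Controls with two values}\label{SEC_two}

We now consider controls with values in $\{0,1\}$, as in \cite{source}. In this section $L_0$ and $L_1$ are any two self-adjoint operators on an infinite dimensional separable Hilbert space $H$, and $\PP_n$ is defined using only these two values.

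\begin{prop}\label{PRO_two}
Assume that $L_0$ and $L_1$ have Hilbert bases of eigenvectors. Let $(\phi_j)$ be that of $L_0$.
\begin{enumerate}
\item There is no $n$ for which the system is state controllable with $n$ pulses.
\item Assume that $L_0$ is non-resonant and that the states reachable from $\phi_1$ are dense in the unit sphere. Then for every $N$ there is $n$ such that $\PP_n$ contains every unitary operator that fixes all $\phi_j$ with $j>N$.
\end{enumerate}
\end{prop}

\begin{pf}
For $i=0,1$, the closure $K_i$ of $\{e^{-\ii tL_i}:t\geq0\}$ is a closed subsemigroup of a compact group. It is therefore a compact group. So $\PP_n=K_0(K_1K_0)^n$ is compact and stable under inversion. The first statement follows, because the unit sphere is not compact. Moreover, $G=\bigcup_n\PP_n$ is a group.

For the second statement, choose a propagator $\Upsilon$ such that $\xi=\Upsilon\phi_1$ is orthogonal to none of $\phi_1,\dots,\phi_N$. Let $P_j$ and $P_\xi$ be the orthogonal projections onto $\C\phi_j$ and $\C\xi$. By (F1), $G$ contains the operators $e^{\ii sP_j}$, and hence also $e^{\ii sP_\xi}=\Upsilon e^{\ii sP_1}\Upsilon^{-1}$. These are phase shifts of rank one, as in the algorithm of \cite{grover}.

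For $j\leq N$, all these operators act as the identity on the orthogonal complement of the finite dimensional space $\mathrm{span}(\xi,\phi_1,\dots,\phi_N)$. Their finite products therefore form the connected Lie group whose Lie algebra $\mathfrak g$ is generated by $\ii P_\xi,\ii P_1,\dots,\ii P_N$. For distinct $j,k\leq N$,
$$
[P_j,[P_k,P_\xi]]=-P_jP_\xi P_k-P_kP_\xi P_j\neq0 .
$$
One more bracket with $P_j$ gives the other direction supported on the entries $(j,k)$ and $(k,j)$. Thus $\mathfrak g\supset\mathfrak u(N)$, and $G\supset\mathbf U(N)$.

By Baire's theorem, one of the closed sets $\PP_n\cap\mathbf U(N)$ has nonempty interior in $\mathbf U(N)$. Finitely many of its translates by elements of $\mathbf U(N)$ cover this compact group, which gives a uniform bound.
\end{pf}

\section{Examples}\label{SEC_examples}

\subsection{Generic potentials}

Let $\Omega$ be a bounded convex open set or a closed connected manifold. Put $M=\R^d$ in the first case and $M=\Omega$ in the second. The space $C^\infty(M,\R)$ carries the Whitney topology.

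\begin{prop}\label{PRO_generic}
Hypotheses \ref{HYP_2}.\ref{ASS_pos} and \ref{HYP_2}.\ref{ASS_inj} hold with $r=0$ for a residual set of $W$ in $C(\overline\Omega,\R)$. They hold with $r=d$ for a residual set of $W$ in $C^\infty(M,\R)$.
\end{prop}

\begin{pf}
Let $\mathcal O_n$ be the set of continuous $W$ with the following property: finitely many compact sets of diameter less than $1/n$ cover $\Omega$ up to volume $2^{-n}$ and have pairwise disjoint images under $W$. This set is open. It is dense, since by Tietze's theorem a small change makes $W$ constant, with distinct values, on sufficiently small disjoint compact sets. If $W\in\bigcap_n\mathcal O_n$, then $W$ is injective on the set of points that are covered for all large $n$. This set has full measure by the Borel--Cantelli lemma.

We turn to smooth $W$. For $j\geq1$, both $\mathrm dW_{j-1}(x)$ and $W_j(x)$ depend only on the $j$-jet of $W$ at $x$. Replace $W$ by $W+s\ell^j$, where $\ell(x)=0$. This leaves the $(j-1)$-jet unchanged. From $\partial_sW_{i+1}=2\nabla W_i\cdot\nabla\partial_sW_i$ we obtain, at $x$ and $s=0$,
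$$
\partial_s\,\mathrm dW_{j-1}=2^{j-1}j!\prod_{i=0}^{j-2}(\nabla W_i\cdot\nabla\ell)\;\mathrm d\ell .
$$
If $W_1(x),\dots,W_{j-1}(x)$ are nonzero, these covectors span $T_x^*M$ as $\ell$ varies.

This has two consequences in the bundle of $d$-jets. First, for $1\leq j\leq d$, the jets with $W_1\cdots W_{j-1}\neq0$ and $W_j=0$ form a submanifold of codimension $d$. Second, $F=(W_0,\dots,W_d)$ is a submersion on the open set $\mathcal J$ where $W_1\cdots W_d\neq0$. Indeed, a variation of order $j$ changes $W_j$ and fixes $W_0,\dots,W_{j-1}$.

For a residual set of $W$, the jet and two-point jet extensions of $W$ are transverse to any given finite family of submanifolds, see \cite[Theorems II.4.9 and II.4.13]{gg}. For such $W$, the zero set of $W_1\cdots W_d$ is countable. Moreover, the pairs $x\neq y$ with jets in $\mathcal J$ and $F(x)=F(y)$ form a manifold of dimension $2d-(d+1)=d-1$. Its projection to $M$ is null, so $F$ is injective outside a null set.
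\end{pf}

On a bounded domain, $L_0$ is non-resonant for a residual set of real $V$ in $L^\infty(\Omega)$, see \cite{mason}. Hence, on a bounded convex domain, two pulses control the states and four pulses control the operators for generic bounded $V$ and generic continuous $W$. For generic smooth $W$, the numbers $2^{d+1}$ and $2^{d+2}$ suffice. On manifolds we keep non-resonance as an assumption.

\subsection{A particle in a box}

Consider the model of \cite{beauchard},
\begin{equation}\label{EQ_box}
\ii\frac{\partial\psi}{\partial t}=-\frac{\partial^2\psi}{\partial x^2}+u(t)x\psi,\qquad x\in(0,1),
\end{equation}
with Dirichlet conditions. Here $L_0$ is resonant, but the field removes the resonances.

\begin{prop}
System (\ref{EQ_box}) is state controllable with two pulses, and not with one. It is operator controllable with four pulses.
\end{prop}

\begin{pf}
We need one $u$ for which $L_u$ is non-resonant. The eigenvalues of $L_u$ are simple and analytic in $u$, so it is enough to show that they are linearly independent as functions of $u>0$. They equal $u^{2/3}\mu_k(R)$, where $R=u^{1/3}$ and $\mu_k(R)$ is the $k$th Dirichlet eigenvalue of $-\partial_y^2+y$ on $(0,R)$.

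As $R\to\infty$, $\mu_k(R)$ decreases to $\alpha_k$, where $-\alpha_k$ is the $k$th zero of the Airy function. For large $R$, the eigenvalue equation reads
$$
\frac{\mathrm{Ai}}{\mathrm{Bi}}(-\mu_k)=\frac{\mathrm{Ai}}{\mathrm{Bi}}(R-\mu_k).
$$
The function $\mathrm{Ai}/\mathrm{Bi}$ has a simple zero at $-\alpha_k$, and it is equivalent to $\frac12e^{-4y^{3/2}/3}$ as $y\to+\infty$. Therefore
$$
\log(\mu_k-\alpha_k)=-\tfrac43R^{3/2}+(2\alpha_k+o(1))R^{1/2}.
$$
In particular, $\mu_k-\alpha_k=o(\mu_n-\alpha_n)$ for $k<n$.

Suppose that $\sum_{k\leq n}c_k\mu_k$ vanishes identically. Letting $R\to\infty$ gives $\sum c_k\alpha_k=0$. Then $\sum c_k(\mu_k-\alpha_k)=0$, which forces $c_n=0$. By descending induction all the $c_k$ vanish, and Theorem \ref{THE_main} applies with $r=0$.
\end{pf}

\subsection{A uniform field in dimension $d$}

Replace $u(t)W(x)$ in (\ref{EQ_main}) by the dipolar term $u(t)\cdot x$, with $u(t)\in\R^d$.

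\begin{prop}
Let $\Omega\subset\R^d$ be convex and open. Assume that $(\Omega,V,x_i)$ satisfies Hypothesis \ref{HYP_1} for each $i$, and that $L_0$ is non-resonant. Then the dipolar system is state controllable with $4d$ pulses and operator controllable with $8d$ pulses.
\end{prop}

\begin{pf}
Cut $\R$ into $K$ intervals, numbered from $0$ to $K-1$. Let $\beta_i=\sqrt{kK^{i-1}}$ on the $k$th interval, and set $\varphi(x)=\sum_i\beta_i(x_i)x_i$. By Lemma \ref{LEM_W}, $e^{\ii\kappa\varphi}\in\PP_d$ for every real $\kappa$. The function $|\nabla\varphi|^2$ is constant on each box of the grid, with distinct values on distinct boxes. By the proof of Lemma \ref{LEM_grad}, every mask that is constant on these boxes belongs to $\PP_{2d}$. Refining the grid gives all masks. We conclude by Propositions \ref{PRO_states} and \ref{PRO_unitary}.
\end{pf}

\subsection{Switching a trap on and off}

The last example of \cite{source} is a harmonic trap of variable strength, restricted to even functions. We add a bounded even real potential $Q$ to the trap:
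\begin{equation}\label{EQ_trap}
\ii\frac{\partial\psi}{\partial t}=-\frac{\partial^2\psi}{\partial x^2}+\omega(t)\big(x^2+Q(x)\big)\psi .
\end{equation}
Here $H$ is the space of even functions in $L^2(\R,\C)$. We take $\omega(t)\in\{0,1\}$, and a pulse is an interval on which the trap is off. Let $p=-\ii\partial_x$ and $L_0=p^2+x^2+Q$.

\begin{prop}\label{PRO_trap}
If $L_0$ is non-resonant on $H$, then (\ref{EQ_trap}) with controls in $\{0,1\}$ is state controllable on $H$ with $6$ pulses and operator controllable with $12$ pulses. The assumption holds for a residual set of even real $Q$ in $L^\infty(\R)$.
\end{prop}

\begin{pf}
Let $S_t=e^{-\ii tp^2}$ and $R_s=e^{-\ii s(p^2+x^2)}$. On $L^2(\R,\C)$, conjugation by $R_sS_t$ acts on $(x,p)$ by a matrix of determinant one and trace $2\cos2s-2t\sin2s$. For large $t$, this trace equals $-1$ for some $s\in(0,1/t)$. The cube of the matrix is then the identity, so $(R_sS_t)^3$ is a scalar. Hence
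$$
S_t^{-1}=c\,R_sS_tR_sS_tR_s,\qquad|c|=1 .
$$
We have $\|R_s-e^{-\ii sL_0}\|\leq\|Q\|_\infty/t$ on $H$, and scalars of modulus one belong to $\PP_0$ by (F1). Thus $S_t^{-1}$ is within $3\|Q\|_\infty/t$ of $\PP_2$ in operator norm.

On even Schwartz functions,
$$
\frac{S_t^{-1}L_0S_t}{4t^2}=\frac{p^2+(x+2tp)^2+S_t^{-1}QS_t}{4t^2}\longrightarrow p^2 .
$$
By (F1) and (F2), $e^{\ii\theta(p^2)}\in\PP_3$ for every real continuous $\theta$.

The Fourier transform identifies $H$ with $L^2(0,\infty)$. In this representation all masks belong to $\PP_3$, by (F3). The operator $L_0$ acts on $C_c^\infty(0,\infty)$ as $-\partial_p^2+p^2$ plus a bounded operator. Propositions \ref{PRO_states} and \ref{PRO_unitary} give the two bounds.

Finally, the eigenvalues $\lambda_k$ of $L_0$ are simple and analytic in $Q$. The differential of a finite sum $\sum c_k\lambda_k$ at $Q=0$ is $Q\mapsto\int Q\sum c_kh_{2k}^2$, where the $h_{2k}$ are the even Hermite functions. Their squares are linearly independent, because their polynomial factors have distinct degrees. So each nontrivial rational relation holds only on a closed nowhere dense set.
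\end{pf}

The value $\omega=0$ is essential. It lies at the edge of the range covered by the energy estimates of \cite{source}. If it is replaced by any positive value, Proposition \ref{PRO_two} excludes a uniform bound.

\section{Conclusion}

Under Hypothesis \ref{HYP_2}, a fixed number of rectangular pulses approximates every unitary evolution. The complexity of the target is carried entirely by the amplitudes and the durations. The lower bounds on the number of switches that follow from energy estimates therefore depend in an essential way on the amplitude constraint.

We do not know whether four pulses are optimal for operators when $r=0$, or whether the number of pulses must grow with the dimension for smooth potentials. Estimating the durations would require quantitative forms of non-resonance.

\end{document}
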